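# Age of Gossip in Percolated Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the version age of information in gossip networks whose links fail at random. Each edge of a host graph $G$ survives with probability $p$, and each node divides a fixed gossip rate equally among its surviving neighbors. Adding an edge can make such a network staler. We prove that in every graph, deleting a uniformly random edge nevertheless cannot lower the expected version age of any node. Hence the expected age is monotone in $p$ on every host.

We then determine the expected average age for all $p$ on symmetric hosts. Let $G$ be a $d$-regular vertex-transitive graph on $n$ nodes with diameter at most $n^{1-\epsilon}$. Assume that it is edge-transitive, or has bounded degree, or has every edge in $\Omega(d)$ triangles. Then the expected average age after percolation is $\Theta(\bar v(G)+n(1-p)^d)$, where $\bar v(G)$ is the age of the host. For $d=o(\log n)$ we give an asymptotically exact formula. We also locate sharp thresholds, in the parameter $-d\log(1-p)$, for the average and the worst-case age on these hosts. On the two-dimensional torus the expected average age is $\Theta(n^{1/3}+n(1-p)^4)$.

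## 1 Introduction

In a gossip network, a source sends updates to a set of nodes, and the nodes forward what they know to random neighbors. The version age of a node counts how many updates it lags behind the source. Yates [2] showed that it is logarithmic on the complete graph and linear on the empty graph. It has since been studied on rings, grids, generalized rings and hypercubes [3, 4]. How it depends on connectivity is the first open problem in the survey [5].

Maranzatto [1] asked how the age evolves as the empty graph is filled in to the complete graph. He showed that the average age of $G(n,p)$ falls from polynomial to logarithmic between $p\approx\log n/n$ and $p\approx100\log n/n$. He asked for the precise threshold, and for the age of the lattice under bond percolation. Both questions are cases of one problem: *given a host graph $G$, how does the age of its random subgraph $G_p$ depend on $p$?*

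It is not even clear that the dependence is monotone. A new link helps if all other rates stay fixed [6], but here it takes rate away from the other links at both of its ends. The lemma in Appendix A of [1], quoted in [7], asserts that adding an edge never increases the age. That lemma is false, and adding edges can raise the average age from logarithmic to linear (Section 4).

Our first theorem gives a correct replacement, valid on every graph: deleting a *random* edge never helps in expectation. Our other two theorems concern a class of vertex-transitive hosts that includes complete graphs, tori of dimension at least two, hypercubes, and generalized rings of polynomial degree. On these hosts the expected average age is, up to constants, the age of the host plus the expected number of isolated nodes.

The closest earlier work is the following.

- Maranzatto and Michelen [3] identified the age with a first passage time, which we use throughout. They also expressed the age of bounded-degree graphs through the growth of balls.
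- Oliveira and Prata [8] showed that synchronous push broadcast on a $d$-regular graph is barely slowed by percolation when $pd$ is much larger than the broadcast time. That condition never holds on a bounded-degree lattice. Our thresholds occur at $pd\le\log n$, even when the age is polynomial.
- Rumor spreading on $G(n,p)$ above the connectivity threshold is analyzed in [9, 10]. Distances in supercritical percolation on $\mathbb Z^d$ are analyzed in [11].

## 2 System Model and Background

### 2.1 Version Age of Information

Let $G=(\mathcal N,E)$ be a simple graph on $n$ nodes. The source creates new versions at rate $\lambda_e$ and updates each node at rate $\lambda/n$. Node $i$ sends its version to each neighbor at rate $\lambda/\deg(i)$, and a node keeps the newest version it has seen. All clocks are independent Poisson processes.

For nonempty $S\subseteq\mathcal N$, let $v_G(S)$ be the limiting expected lag of the freshest node of $S$. Ages are proportional to $\lambda_e/\lambda$, so we set $\lambda=\lambda_e=1$. Yates [2] proved that

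$$
v_G(S)=\frac{1+\sum_{i\notin S}\lambda_i(S)\,v_G(S\cup\{i\})}{|S|/n+\sum_{i\notin S}\lambda_i(S)},\qquad \lambda_i(S)=\frac{|N(i)\cap S|}{\deg(i)}, \tag{1}
$$

with $\lambda_i(S)=0$ for isolated $i$.

Give each node an exponential *entry cost* $\zeta_i$ of mean $n$, and each arc $(i,j)$ an exponential weight of mean $\deg(i)$, all independent. The cost of a path is the entry cost of its first node plus the weights of its arcs. Let $T(S)$ be the least cost of a path ending in $S$. Then $v_G(S)=\mathbb E\,T(S)$ [3].

Indeed, the ball grown backwards from $S$ is a Markov chain. From state $U$ it adds $i$ at rate $\lambda_i(U)$ and meets the source at rate $|U|/n$, so (1) is its first-step equation. This chain gives three more facts. The first two hold for arbitrary arc rates.

- **(F1)** If the two arcs of each edge have equal rates, they may share one weight without changing the law of $T(S)$.
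- **(F2)** The ball only grows, so $\mathbb P[T>s+t]\le\mathbb P[T>s]\,\mathbb P[T>t]$. Hence $\mathbb E(T-t)_+\le(\mathbb ET)^2/t$, and $\mathbb P[T>t]\le\frac12$ implies $\mathbb ET\le2t$.
- **(F3)** In a regular graph, the ball around a node has expected size at most $e^t$ at time $t$. So $\mathbb P[T\le t]\le e^t/n$, and every node has age at least $\log n-1$.

### 2.2 Percolation and Symmetric Graphs

The graph $G_p$ keeps each edge of $G$ independently with probability $p$. Gossip on $G_p$ uses the degrees of $G_p$. For $d$-regular $G$, define the *intensity*

$$\mu=-d\log(1-p).$$

Thus $pd\le\mu$, and a node is isolated with probability $e^{-\mu}$. We realize $G_p$ by putting a Poisson process of rate $1/d$ on each edge and calling the edge *open* if it has a point in $[0,\mu]$.

**Definition 1.** A connected $d$-regular vertex-transitive graph is *$(\gamma,\epsilon)$-admissible* if its diameter is at most $n^{1-\epsilon}$ and each edge satisfies at least one of the following:

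1. its orbit under the automorphism group has at least $\gamma|E|$ edges;
2. it lies in at least $\gamma d$ triangles.

The first condition holds with $\gamma=1$ for edge-transitive graphs. It holds with $\gamma=1/d$ for all vertex-transitive graphs, which covers bounded degree. The second holds with $\gamma=1/4$ for generalized rings, where each node is joined to the $f\ge2$ nearest nodes on each side.

## 3 Notation and Summary of Results

Write $\bar v(G)=\frac1n\sum_xv_G(\{x\})$ for the average age and $\kappa(G)$ for the number of components. Write $\partial S$ for the set of edges of $G$ leaving $S$. For admissible graphs, $\gamma,\epsilon>0$ are fixed, $n$ is large, and constants may depend on $\gamma$ and $\epsilon$. An event holds a.a.s. if its probability tends to 1.

**Theorem 1.** *For every graph $G$ with at least one edge and every nonempty $S\subseteq\mathcal N$,*

$$v_G(S)\le\frac1{|E|}\sum_{e\in E}v_{G-e}(S).$$

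*Consequently $\mathbb E\,v_{G_p}(S)$ is non-increasing in $p$. Both statements remain true when $v(S)=\mathbb E\,T(S)$ is replaced by $\mathbb E\,\phi(T(S))$, for any continuous, non-decreasing, concave $\phi$ on $[0,\infty)$.*

**Theorem 2.** *Let $G$ be $(\gamma,\epsilon)$-admissible. Uniformly in $p\in[0,1]$:*

1. $\mathbb E\,\bar v(G_p)=\Theta\big(\bar v(G)+n(1-p)^d\big)$.
2. *More precisely, for a constant $C$,*
$$(1-o(1))\big(\bar v(G)+\mathbb E\kappa(G_p)\big)\le\mathbb E\,\bar v(G_p)\le C\,\bar v(G)+(1+o(1))\,\mathbb E\kappa(G_p).$$
3. *If $d=o(\log n)$, or if $\mu/\log n\to\infty$, then*
$$\mathbb E\,\bar v(G_p)=(1+o(1))\big(\bar v(G)+\mathbb E\kappa(G_p)\big).$$

**Theorem 3.** *Let $G$ be $(\gamma,\epsilon)$-admissible and fix $\delta\in(0,1)$. If $\mu\le(1-\delta)\log n$, then a.a.s. some node of $G_p$ has age $n$. If $\mu\ge(1+\delta)\log n$, then a.a.s. every node of $G_p$ has age $O(\bar v(G)+\log^8n)$, with a constant that also depends on $\delta$.*

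Theorem 2 locates the threshold for the average age. Put $\mu^*=\log(n/\bar v(G))$, which lies between $\frac12\log n$ and $\log n$ by Lemma 4 and (F3). Then

$$\mathbb E\,\bar v(G_p)=O(\bar v(G))\iff\mu\ge\mu^*-O(1).$$

For $\mu\le(1-\delta)\mu^*$, the expected average age is at least $n^{\delta/2}\bar v(G)$. Using the host ages from [1, 2, 3], we obtain the following.

| Host | Order of $\mathbb E\,\bar v(G_p)$ | Threshold for the average age |
|---|---|---|
| Torus $\mathbb Z_m^k$, $k\ge2$ fixed | $n^{1/(k+1)}+n(1-p)^{2k}$ | $1-p\asymp n^{-1/(2k+2)}$ |
| Hypercube | $\log n+n(1-p)^{\log_2n}$ | $p=\frac12-o(1)$ |
| $K_n$ | $\log n+n(1-p)^{n-1}$ | $np=\log n-\log\log n+O(1)$ |
| $K_{n/2,n/2}$ | $\log n+n(1-p)^{n/2}$ | $np=2\log n-2\log\log n+O(1)$ |

The first and third rows answer the two questions of [1] for the expected average age.

## 4 Arbitrary Graphs

We first show that deterministic monotonicity fails. By (1), the middle node of a three-node path has age $51/35$. Closing the triangle raises its age to $33/20$.

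The average can fail much more badly. Take a 3-regular graph of age $O(\log n)$ [1, 3], choose an independent set of $\lceil n/4\rceil$ nodes, and make its complement a clique. Each node of the independent set now receives updates at total rate $O(1/n)$. So the average age becomes $\Omega(n)$.

To prove Theorem 1 we build the weights node by node. Each non-isolated node $u$ has *pushes* at the times $t_{u,1}<t_{u,2}<\cdots$ of a rate-one Poisson process. Each push has an independent uniform target in $N(u)$. A path may step from $u$ to the target of its $k$-th push at cost $t_{u,k}$. The cheapest push along each arc gives the independent exponential weights of Section 2.1.

For an arc $(u,y)$, *redirecting $(u,y)$* means sending each push of $u$ aimed at $y$ to an independent uniform node of $N(u)\setminus\{y\}$ instead. If $\deg(u)=1$, these pushes are discarded.

Fix $S$ and write $T=T(S)$. Let $T^{uy}$ be its value after redirecting $(u,y)$. For an edge $e=uy$, let $T^e$ be its value after redirecting both $(u,y)$ and $(y,u)$, with the same random choices. Then $T^e$ has the law of $T(S)$ in $G-e$. All these variables are at most $\min_{i\in S}\zeta_i$, so they are integrable.

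**Lemma 1.** *For every non-isolated node $u$ and every $t$,*
$$\frac1{\deg(u)}\sum_{y\in N(u)}\mathbb P[T^{uy}>t]\ge\mathbb P[T>t].$$

*Proof.* Let $m=\deg(u)$. The case $m=1$ is clear, so let $m\ge2$. Condition on everything except the targets of $u$. Using no push of $u$, let $T_0$ be the least cost of reaching $S$, and let $r$ be the least cost of reaching $u$. Let $b(z)$ be the least weight of a path from $z$ to $S$ that uses no push of $u$. If $z_k$ is the $k$-th target of $u$, then

$$T=\min\Big\{T_0,\ \min_k\big(r+t_{u,k}+b(z_k)\big)\Big\},$$

and the same formula holds after redirection.

If $T_0\le t$, both sides of the claim vanish. Otherwise let $Z_k=\{z\in N(u):r+t_{u,k}+b(z)>t\}$, which equals $N(u)$ for large $k$. Conditionally,

$$\mathbb P[T>t]=\prod_k\frac{|Z_k|}m,\qquad\mathbb P[T^{uy}>t]=\prod_k\frac{|Z_k|-\mathbf 1\{y\in Z_k\}}{m-1}.$$

For uniform $y$, the $k$-th factor on the right has mean $|Z_k|/m$. All factors are nonnegative, non-increasing functions of $b(y)$. By Chebyshev's association inequality, the mean of their product is at least the product of their means. ∎

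Deleting an edge acts at both ends at once. The next lemma shows that the joint effect is never better than the sum of the separate effects.

**Lemma 2.** *For every edge $e=uy$, every $\phi$ as in Theorem 1, and every outcome,*
$$\phi(T^e)-\phi(T)\ge\big[\phi(T^{uy})-\phi(T)\big]+\big[\phi(T^{yu})-\phi(T)\big].$$

*Proof.* Let $r_u$ and $r_y$ be the least costs of reaching $u$ and $y$ using no push of either node. They are the same in all four configurations. The claim is symmetric in $u$ and $y$, so assume $r_u\le r_y$. In each configuration define:

- $U$, the least cost of a path that ends in $S$ and avoids $y$;
- $R$, the least cost of a path that ends at $y$;
- $B$, the least weight of a path from $y$ to $S$ that avoids $u$, with no entry cost.

The passage time to $S$ equals $\min\{U,R+B\}$. Clearly it is at most this value. For the converse, only a simple path that visits $y$ and later $u$ needs attention. Its part up to $y$ costs at least $r_y\ge r_u$. We may therefore replace its part up to $u$ by a path attaining $r_u$. The result avoids $y$ and costs no more.

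Redirecting $(y,u)$ leaves $U$ and $R$ unchanged. It replaces $B$ by some $B'\le B$, because pushes aimed at $u$ could not be used for $B$.

Redirecting $(u,y)$ leaves $B$ unchanged. It replaces $U$ by some $U'\le U$, for the same reason. It replaces $R$ by some $R'\ge R$. To see this, take a path to $y$ that uses a redirected push. Before redirection, that push went directly to $y$ at the same cost.

Since $\phi'$ is nonnegative and non-increasing,

$$
\begin{aligned}
\phi(T)-\phi(T^{yu})&=\int_{B'}^{B}\phi'(R+s)\,\mathbf 1\{R+s<U\}\,ds\\
&\ge\int_{B'}^{B}\phi'(R'+s)\,\mathbf 1\{R'+s<U'\}\,ds=\phi(T^{uy})-\phi(T^e).
\end{aligned}
$$

Rearranging gives the claim. ∎

*Proof (Theorem 1).* Sum Lemma 2 over the edges and take expectations. By Lemma 1,

$$\sum_{e\in E}\mathbb E\big[\phi(T^e)-\phi(T)\big]\ge\sum_u\sum_{y\in N(u)}\mathbb E\big[\phi(T^{uy})-\phi(T)\big]\ge0.$$

This is the first statement. Now let $f(G')$ be the value of $\mathbb E\,\phi(T(S))$ in a graph $G'$. Applying the first statement to every spanning subgraph gives, for $0<p<1$,

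$$\frac{d}{dp}\,\mathbb Ef(G_p)=\frac1p\,\mathbb E\sum_{e\in G_p}\big[f(G_p)-f(G_p-e)\big]\le0.\qquad∎$$

## 5 Components and Detours in Symmetric Graphs

From now on $G$ is $(\gamma,\epsilon)$-admissible and $A=\bar v(G)$. By transitivity, every node of $G$ has age $A$.

**Lemma 3.** *Let $g\ge0$ be an automorphism-invariant function on $E$ with average $\bar g$. The ends of every edge are joined by a path of at most two edges on which $g$ sums to at most $2\bar g/\gamma$.*

*Proof.* If the orbit of $xy$ has at least $\gamma|E|$ edges, then $g(xy)\le\bar g/\gamma$. Otherwise $x$ and $y$ have at least $\gamma d$ common neighbors $z$. The sum of $g(xz)+g(zy)$ over them is at most $2d\bar g$ by vertex-transitivity, so one of them works. ∎

**Lemma 4.** *There are constants $c>0$ and $0<\alpha\le1/6$ such that every nonempty connected set $S$ with $|S|\le n/2$ satisfies*
$$|\partial S|\ge d\max\{1,\ c|S|^\alpha\}.$$
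*Moreover, $A=O(n^{1/2-\alpha/4})$.*

The proof is in Appendix A. We next count components through the rate at which they merge, as in the analysis of network reliability by random contraction [12].

**Lemma 5.** *For all $\mu\ge0$,*
$$ne^{-\mu}\le\mathbb E\kappa(G_p)\le1+O(ne^{-\mu}).$$
*The expected number $I(\mu)$ of edges of $G$ joining different components of $G_p$ is $O(dne^{-\mu})$.*

*Proof.* Isolated nodes give the lower bound. Fix an integer $s_0$ with $cs_0^\alpha\ge4$, and call a component *small* if it has at most $s_0$ nodes. We claim that a given node $x$ lies in a small component with probability at most $C_0e^{-\mu}$.

If $d\le4s_0$, only boundedly many connected sets of at most $s_0$ nodes contain $x$. Each has at least $d$ boundary edges, which proves the claim.

If $d>4s_0$, consider $2\le j\le s_0$. At most $(j-1)!\,d^{j-1}$ trees on $j$ nodes contain $x$. The node set of each has at least $j(d-j)\ge3d/2$ boundary edges. So the component of $x$ has size $j$ with probability at most $(j-1)!\,\mu^{j-1}e^{-3\mu/2}=O(e^{-\mu})$. Size one has probability $e^{-\mu}$, and the claim follows.

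Let $k(\mu)=\mathbb E\kappa(G_p)-1$. In the Poisson construction $k'(\mu)=-I(\mu)/d$. By Lemma 4, all but at most one of the components that are not small have at least $4d$ boundary edges. Hence

$$k'(\mu)\le-2\big(k(\mu)-C_0ne^{-\mu}\big).$$

Integrating gives $k(\mu)\le ne^{-2\mu}+2C_0ne^{-\mu}$. Finally, $I$ is non-increasing, so $I(\mu)\le d\,k(\mu-1)$ for $\mu\ge1$. For $\mu<1$ use $I\le nd/2$. ∎

The next lemma says that a short detour fails to exist at almost the same exponential rate at which a node is isolated. Its proof combines the greedy spanner of [13] with the sampling argument of [14].

**Lemma 6.** *For every $\eta\in(0,\frac12)$ there are constants $L,H\ge2$ with the following property. For every edge $xy$ of $G$, in percolation of intensity $L$,*
$$\mathbb P[\operatorname{dist}(x,y)>H\log n]\le e^{-(1-\eta)L}\le\tfrac12.$$

*Proof.* Let $r=\lceil e^L\rceil$ and expose the percolation up to time $L-1$. Choose a maximal set of *centers* at pairwise open distance greater than $2r$, and let $N$ be their number.

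A component with at most $r$ nodes has one center. In the other components, the open balls of radius $r$ around the centers are disjoint and have more than $r$ nodes each. So $N\le\kappa+n/r$. For $n\ge e^L$, Lemma 5 gives $\mathbb EN\le C_1ne^{-L}$, where $C_1$ does not depend on $L$. Assign each node to a center within open distance $2r$. This splits the nodes into $N$ *cells*.

Let $k=2\lceil\log_2n\rceil$. During the time interval $[L-1,L]$ we build a graph on the cells, starting with no edges. Call an edge of $G$ *far* if the cells of its ends are currently at distance greater than $k$ in this graph. Whenever a far edge receives a Poisson point, add it to the graph.

The resulting graph has no cycle of length at most $k$. A graph with more than $2N$ edges has a subgraph of minimum degree 3, and hence has such a cycle. So at most $2N$ edges are added.

Let $b(t)$ be the number of far edges at time $t$. It is non-increasing, and edges are added at rate $b(t)/d$. Therefore $\mathbb E\,b(L)\le2d\,\mathbb EN$.

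At time $L$, the ends of an edge that is not far are at open distance at most $h=k+4r(k+1)$. Hence the invariant function $g(xy)=\mathbb P[\operatorname{dist}(x,y)>h]$ has average at most $4C_1e^{-L}$. By Lemma 3, every edge satisfies

$$\mathbb P[\operatorname{dist}(x,y)>2h]\le8C_1\gamma^{-1}e^{-L}.$$

Choose $L\ge2$ with $e^{\eta L}\ge8C_1/\gamma$, and then $H\ge2$ with $2h\le H\log n$. ∎

## 6 Version Age in Symmetric Graphs

The cases $p=0$ and $p=1$ are immediate, so let $0<p<1$. Fix $0<\eta\le\alpha/20$ and take $L,H$ from Lemma 6. Constants may now depend on $\eta$. Put

$$D=\min\{d,\ (1+\eta)pd+6\eta^{-1}\log n\},\qquad\rho=\frac D{pd},\qquad\xi=\frac{\log n}{\mu}(1-p)^{\eta/4}.$$

By Bernstein's inequality, all degrees of $G_p$ are at most $D$ with probability at least $1-n^{-4}$. We also have

$$\rho\le1+2\eta+6\eta^{-3}\xi. \tag{2}$$

If $p\ge1-\eta$, this follows from $\rho\le1/p$. Otherwise it follows from $pd\ge\mu(1-p)\ge\eta\mu$ and $(1-p)^{\eta/4}\ge\eta$. When $\mu\ge\frac14\log n$ we have $\xi\le4$, and so $\rho=O(1)$.

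Let $\sigma_e$ be the first Poisson point of $e$, and let $\Lambda(s)=-\log\mathbb P[\sigma_e>s\mid\sigma_e\le\mu]$. Give each open edge the weight $\tau'_e=D\Lambda(\sigma_e)$. Given $G_p$, these weights are independent exponentials of mean $D$. By concavity of $1-e^{-s}$,

$$\Lambda'(s)=\frac1{d\,(1-e^{-(\mu-s)/d})}\le\frac1{pd}\cdot\frac\mu{\mu-s},\qquad\text{so}\qquad\tau'_e\le\rho\,\sigma_e\,\frac\mu{\mu-\sigma_e}. \tag{3}$$

Fix a node $x$. Let $T'=T'_x$ be the passage time to $x$ in $G_p$ with weights $\tau'$ and independent entry costs $\zeta$. When all degrees are at most $D$, (F1) gives $v_{G_p}(\{x\})\le\mathbb E[T'\mid G_p]$. The age never exceeds $n$, so by transitivity

$$\mathbb E\,\bar v(G_p)\le\mathbb ET'+1. \tag{4}$$

We bound $T'$ by following an optimal path of the host and bypassing its slow edges. Identifying the surviving edges with the earliest contacts in the host is in the spirit of [8].

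**Lemma 7.** *Let $\mu\ge\frac14\log n$. On an enlarged probability space there are an event $\mathcal F$ and, outside $\mathcal F$, an open walk $\pi'$ ending at $x$, such that:*

1. $\mathbb P[\mathcal F]\le e^LA\,e^{-(1-3\eta)\mu}$;
2. *the cost of $\pi'$ under $\zeta$ and $\tau'$ satisfies $\mathbb E[\operatorname{cost}(\pi');\mathcal F^c]\le(1+5\eta+O(\xi))A$;*
3. *the probability that $\pi'$ has more than $100HA\log n$ edges is at most $0.1+o(1)$.*

*Proof.* Color each Poisson point in $[0,\eta\mu]$ red with probability $1-\eta$, and color all other points blue. Let $\ell=(1-\eta)\eta\mu$.

If $e$ has a red point, the first being at time $s$, put $\tau_e=(1-\eta)s$. Otherwise let $\tau_e$ be $\ell$ plus an independent exponential of mean $d$. The $\tau_e$ are independent exponentials of mean $d$, and they are independent of the blue points. Let $\pi$ be the optimal path to $x$ in $G$ under $\zeta$ and $\tau$. Its expected cost is $A$. Call an edge *long* if $\tau_e>\ell$.

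*Edges that are not long.* Such an edge has $\sigma_e\le\tau_e/(1-\eta)\le\eta\mu$. So it is open, and (3) gives $\tau'_e\le\rho\,\tau_e/(1-\eta)^2$.

*The number $Y$ of long edges of $\pi$.* Given $\zeta$ and the other weights, $e$ lies on $\pi$ exactly when $\tau_e$ is below some threshold. By memorylessness,

$$\mathbb P[e\in\pi,\ \tau_e>\ell]\le e^{-\ell/(2d)}\,\mathbb P[e\in\pi,\ \tau_e>\ell/2].$$

Summing over $e$ and using $\ell\ge\eta\mu/2$ gives

$$\mathbb EY\le e^{-\ell/(2d)}\,\frac{2A}\ell\le\frac{4\xi A}{\eta\log n}\le A. \tag{5}$$

*Detours.* Starting at time 0, cut consecutive windows out of $[0,(1-\eta)\mu]$, each containing on average $L/d$ blue points per edge. There are at least $(1-2\eta)\mu/L-1$ windows. Their blue points define independent percolations of intensity $L$. Window $j$ ends by time $jL/\eta$. So by (3), an edge with a blue point in window $j$ has $\tau'_e\le\rho jL/\eta^2$.

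For each long edge of $\pi$, take the first window in which its ends are joined by a blue path of at most $H\log n$ edges. Replace the edge by that path. Let $\pi'$ be the resulting walk, and let $\mathcal F$ be the event that some long edge of $\pi$ has no such window.

Condition on $\zeta$ and $\tau$. By Lemma 6, a given edge has no successful window with probability at most $e^Le^{-(1-3\eta)\mu}$. With (5), this proves item 1.

Each window succeeds with probability at least $\frac12$. So the expected weight of one detour, counted as zero if there is none, is at most $2\rho LH\eta^{-2}\log n$. Therefore

$$\mathbb E[\operatorname{cost}(\pi');\mathcal F^c]\le\frac{\rho A}{(1-\eta)^2}+O(\log n)\,\mathbb EY.$$

Now (2) and (5) give item 2.

For item 3, the cost of $\pi$ exceeds $10A$ with probability at most $0.1$. Let $m_0=\lceil100A\rceil$. The expected number of paths with $m_0$ edges that end at $x$ and have $\tau$-weight at most $10A$ is at most

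$$(10A)^{m_0}/m_0!\le(e/10)^{m_0}=o(1).$$

Outside these two events, $\pi$ has at most $100A$ edges. ∎

On the event $\mathcal F$, a crude bound is enough.

**Lemma 8.** *If $\mu\le\log^2n$, then for every event $\mathcal F$,*
$$\mathbb E[T';\mathcal F]\le\mathbb E\kappa(G_p)+O(\sqrt n\log^3n)\,\mathbb P[\mathcal F]+O(1).$$

*Proof.* Let $\mathcal C$ be the component of $x$. As a function of $G_p$, choose a set $W\ni x$ that is connected in $G_p$ and has $\min\{|\mathcal C|,\lceil\sqrt n\rceil\}$ nodes. Let $X=\min_{i\in W}\zeta_i$. Then

$$T'\le X\,\mathbf 1\{W=\mathcal C\}+X\,\mathbf 1\{|W|\ge\sqrt n\}+\sqrt n\,\max_e\tau'_e.$$

The first term has mean at most $\mathbb E[n/|\mathcal C|]$, which equals $\mathbb E\kappa(G_p)$ by transitivity. The expected excess of the second term over $\sqrt n\log n$ is $O(1)$. The expected excess of the third over $4D\sqrt n\log n$ is at most $\sqrt n\cdot n^2\cdot Dn^{-4}=O(1)$. Finally, $D=O(\log^2n)$. ∎

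*Proof (Theorem 2).* By Lemma 5, part 1 follows from part 2. Additive constants are negligible, because $A\to\infty$ by (F3).

*Lower bound.* Let $T_p$ be the passage time to $x$ in $G_p$ with its true gossip rates. Expectations are taken over both the graph and the weights. Theorem 1 with $\phi(t)=\min\{t,\sqrt n\}$, together with (F2) and Lemma 4, gives

$$\mathbb E\min\{T_p,\sqrt n\}\ge A-A^2/\sqrt n=(1-o(1))A.$$

Also, $T_p$ is at least the smallest entry cost in the component of $x$. By Jensen's inequality and transitivity,

$$\mathbb E(T_p-\sqrt n)_+\ge\mathbb E\sum_{\mathcal C}\Big(1-\frac{|\mathcal C|}{\sqrt n}\Big)_+,$$

where the sum is over all components. By Lemmas 4 and 5, the expected number of components with more than $n^{1/4}$ nodes is at most

$$1+\frac{2I(\mu)}{cd\,n^{\alpha/4}}=1+o(\mathbb E\kappa(G_p)).$$

So the sum has mean at least $(1-o(1))\mathbb E\kappa(G_p)-1$. Adding the two estimates proves the lower bound.

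*Upper bound.* If $\mu<\frac14\log n$, apply (4) and Lemma 8 with $\mathcal F$ the whole space. Since $\mathbb E\kappa(G_p)\ge n^{3/4}$, this gives $\mathbb E\,\bar v(G_p)\le(1+o(1))\mathbb E\kappa(G_p)$.

If $\frac14\log n\le\mu\le\log^2n$, take $\mathcal F$ from Lemma 7. The middle term in Lemma 8 is then

$$O\big(A\sqrt n\,\log^3n\cdot e^{-(1-3\eta)\mu}\big).$$

For $\mu\ge\log n$ this is $o(A)$. For $\mu\le\log n$, Lemma 4 bounds it by $O(n^{1-\alpha/4+3\eta}\log^3n)\,e^{-\mu}=o(ne^{-\mu})$. Thus

$$\mathbb E\,\bar v(G_p)\le\big(1+5\eta+O(\xi)+o(1)\big)A+(1+o(1))\,\mathbb E\kappa(G_p). \tag{6}$$

If $\mu>\log^2n$, Theorem 1 bounds the expected age by its value at $\mu=\log^2n$. By (6) and Lemma 5, that value is at most $(1+5\eta+o(1))A$.

Since $\xi\le4$ in (6), part 2 follows. Under either hypothesis of part 3,

$$\xi=\frac{\log n}\mu\,e^{-\eta\mu/(4d)}\to0$$

in the range of (6). Since $\eta$ can be taken arbitrarily small, part 3 follows. ∎

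For Theorem 3 we use a standard consequence of Talagrand's convex distance inequality [15]. Suppose edge weights are independent and lie in $[0,Q]$. Let $f$ be the minimum, over a fixed family of paths with at most $m$ edges, of a path-dependent constant plus the weight of the path. Then for all $b$ and all $u>0$,

$$\mathbb P[f\le b]\;\mathbb P[f\ge b+uQ\sqrt m]\le e^{-u^2/4}. \tag{7}$$

*Proof (Theorem 3).* The number of isolated nodes has mean $M=ne^{-\mu}$ and variance at most $M+M\,dp(1-p)^{d-1}\le2M$. If $\mu\le(1-\delta)\log n$, then $M\to\infty$. So a.a.s. there is an isolated node, and its age is $n$.

Now let $\mu\ge(1+\delta)\log n$. Put $\mu_1=(1+\delta/2)\log n$, and take $\eta$ so small that $(1-\eta)(1+\delta/2)>1$. Call an edge of $G$ *bad* if its ends are not joined by a path of at most $H\log n$ edges that are open by time $\mu_1$.

Applying Lemma 6 to $\lfloor\mu_1/L\rfloor$ disjoint windows shows that an edge is bad with probability $o(1/n)$. So the event $\mathcal E$ that there are at most $d/(4L)$ bad edges has probability $1-o(1)$.

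Fix an outcome in $\mathcal E$ and an edge $yz$. A fresh percolation of intensity $L$ joins $y$ to $z$ by at most $H\log n$ edges with probability at least $\frac12$. It contains a bad edge with probability at most $\frac14$. Hence $G$ contains such a path with no bad edge.

It follows that $y$ and $z$ are joined by at most $(H\log n)^2$ edges open by time $\mu_1$. By (3), each of these has weight $\tau'_e=O(\log n)$. Thus on $\mathcal E$, the ends of every edge of $G$ are joined in $G_p$ with weight at most some $Q=O(\log^3n)$.

Give each open edge the weight $\min\{\tau'_e,Q\}$ and each closed edge the weight $Q$. These weights are independent. Let $\hat T_x$ be the least cost, under these weights and $\zeta$, of a path in $G$ that ends at $x$ and has at most $m=100HA\log n$ edges. On $\mathcal E$ we have $T'_x\le\hat T_x$ for every $x$.

By Lemma 7 and Markov's inequality, $\mathbb P[\hat T_x\le C_2A]\ge0.8$ for a constant $C_2$. Call $\zeta$ *good for $x$* if $\mathbb P[\hat T_x\le C_2A\mid\zeta]\ge\frac12$. This has probability at least $0.6$. Put

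$$t=C_2A+4Q\sqrt{m\log n}=O(A+\sqrt A\log^4n)=O(A+\log^8n).$$

By (7), $\mathbb P[\hat T_x>t\mid\zeta]\le2n^{-4}$ whenever $\zeta$ is good for $x$.

Let $\mathcal B$ be the event that $\mathcal E$ fails, or that $\hat T_x>t$ for some $x$ for which $\zeta$ is good. Then $\mathbb P[\mathcal B]=o(1)$. So a.a.s. $G_p$ has maximum degree at most $D$ and satisfies $\mathbb P[\mathcal B\mid G_p]\le0.1$.

Since $\zeta$ is independent of $G_p$, every such graph has $\mathbb P[T'_x\le t\mid G_p]\ge\frac12$ for all $x$. By (F2), $v_{G_p}(\{x\})\le2t$ for all $x$. ∎

## 7 Remarks

Neither restriction in Definition 1 can be dropped from part 1 of Theorem 2. Both examples below use the inequality $\bar v\ge\kappa$, which holds because a node in a component $\mathcal C$ has age at least $n/|\mathcal C|$.

- The cycle violates only the diameter condition. At $1-p=n^{-1/4}$ it has at least $n^{3/4}$ components on average, while the formula gives $n^{1/2}$.
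- Arrange cliques of even size $d\approx n^{1/5}$ in a ring. Match one half of each clique to a half of the next clique, and the other half to a half of the previous one. This graph is vertex-transitive and has diameter $O(n^{4/5})$. Filling a clique and crossing a matching takes expected time $O(\log n)$, so its age is $O(n^{2/5}\log n)$. At $(1-p)^{d/2}=n^{-3/10}$ it has $\Omega(n^{1/2})$ components on average, while the formula gives $O(n^{2/5}\log n)$.

Neither example rules out that $\bar v(G)+\mathbb E\kappa(G_p)$ gives the right order, up to logarithms, on every vertex-transitive graph. We leave this open. We have also not determined the leading constant in Theorem 2 when $d=\Omega(\log n)$ and $\mu=\Theta(\log n)$, or whether the term $\log^8n$ in Theorem 3 can be removed.

For fixed $p<1$ on a lattice, small components dominate the average age. The age inside the largest component near the critical probability is a separate problem, which our results do not address.

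Lemmas 1 and 2 hold conditionally on the entry costs and push times. So Theorem 1 also holds when nodes have different positive source rates and different gossip rates. Concavity of $\phi$ is used only in Lemma 2. We do not know whether a random deletion increases $T(S)$ in the usual stochastic order, or whether Theorem 1 holds for the push-pull protocol of [7].

## Appendix A

We prove Lemma 4 from two known results on connected vertex-transitive graphs.

- **Mader and Watkins** (see [16]). The edge connectivity equals the degree.
- **DeVos and Mohar** [17]. Let $S$ be a nonempty connected set with $|S|\le n/2$ and exactly $k$ outside neighbors. Suppose the diameter is at least $31(k+1)^2$. Then either $|S|\le2k^3+k^2$, or the graph is ring-like. The latter means that the nodes split into cyclically ordered blocks of a common size $a$, with adjacent nodes at most $b$ blocks apart, where $ab\le k/2$.

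In the ring-like case the diameter is at least $n/k-1$.

*Proof (Lemma 4).* The first result gives $|\partial S|\ge d$.

Let $s=|S|$. Let $g(x,y)$ be the probability that a uniformly random automorphism maps exactly one of $x,y$ into $S$. This is an invariant pseudometric, and its average over the edges is $2|\partial S|/(nd)$. By Lemma 3,

$$g(x,y)\le\frac{4|\partial S|}{\gamma nd}\operatorname{dist}_G(x,y).$$

Suppose balls of radius $r$ have at least $2s$ nodes. For $y$ uniform in the ball of radius $r$ around $x$, the mean of $g(x,y)$ is at least $s/(2n)$. Hence

$$|\partial S|\ge\frac{\gamma ds}{8r}. \tag{8}$$

The closed neighborhoods of every third node on a geodesic are disjoint. So we may take $r=3\lceil2s/d\rceil\le9\max\{1,s/d\}$, which gives

$$|\partial S|\ge\frac\gamma{72}\,d\min\{d,s\}. \tag{9}$$

Let $k\le|\partial S|$ be the number of outside neighbors of $S$. If the diameter is less than $31(k+1)^2$, then (8) with $r$ equal to the diameter gives $|\partial S|^3\ge\gamma s/992$. Otherwise the theorem of DeVos and Mohar gives $s\le3k^3$ or $k\ge n^\epsilon/2$. In every case

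$$|\partial S|\ge c's^{2\alpha},\qquad\text{where }2\alpha=\min\{\tfrac13,\epsilon\}. \tag{10}$$

Using (9) when $d\ge s^\alpha$ and (10) when $d<s^\alpha$, we obtain $|\partial S|\ge cds^\alpha$.

Finally, the backward ball around a node is connected. When it has $j\le n/2$ nodes, it grows at rate at least $cj^\alpha$. When it has $s$ nodes, it meets the source at rate $s/n$. So $A\le O(s^{1-\alpha})+n/s$ for every $s\le n/2$. Taking $s=\lceil n^{1/(2-\alpha)}\rceil$ gives

$$A=O\big(n^{(1-\alpha)/(2-\alpha)}\big)=O\big(n^{1/2-\alpha/4}\big).\qquad∎$$
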